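# How Many Features Make an SSM?

Claude

*Autonomous unpublished manuscript*

## A Rate–Distortion Law for Forgetting in Linear Attention

**Abstract.** Ghodsi (2025) showed that $k$ linear-attention heads reproduce a linear state space model (SSM) of interaction rank $k$ on $n$ tokens. The feature dimension is at most $n$, and is independent of $n$ when the transition is invertible. We determine how far this dimension can be lowered once the size of the features is counted. To every stable SSM we attach a **forgetting curve**, the value of a small convex program, and we prove three sharp laws for the mean-square error on Gaussian tokens.

First, the **Feature–Range Law** gives the exact limiting error of $H$ heads whose keys have rank $N$ and size $G$, as a function of $H$ and $N\log G/n$. Any fixed improvement over the zero map requires $N\log G=\Omega(n)$. Second, the **Linear Memory Law** gives the exact number of state bits per token needed by ungated linear-attention networks, with any depth and arbitrary nonlinear features. Third, the **Attenuation Law** shows that a gated layer saves this memory only by attenuating gradients, at an exchange rate of exactly one.

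## 1 Introduction: The Price of a Fading Memory

A stable SSM discounts its past, whereas linear attention keeps running sums that discard nothing. Ghodsi [1] nevertheless represents the first by the second. His head-count theorem uses at most $n$ features per head. His Appendix A removes the dependence on $n$ by writing each mode as $\lambda^{i-j}=\lambda^i\lambda^{-j}$.

The key $\lambda^{-j}$ is exponentially large. Restarting the exponent every $b$ positions instead uses $r=n/b$ features of size $G=|\lambda|^{-b}$. For every choice of $b$,
$$r\log G=n\log(1/|\lambda|).$$
Can better features avoid this cost? Does it help to tolerate error, let the features depend on content, or stack layers?

We show that a cost linear in $n$ survives each of these changes, and we compute its exact coefficient at every error level. With features of polynomial size, the bound $r\le n$ of [1] can be improved by a factor of order $\log n$ and no more. For singular transitions, which [1] suggests need only extra bookkeeping, no exact construction of fixed dimension exists. The same analysis gives a quantitative form of the trade-off between expressivity and gradient propagation proposed in [1].

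## 2 Related Work: Memory Bounds and Reversible Computation

**Limits of Linear Attention.** Linear attention [2] is usually equipped with decay or gates [3, 4], as are selective SSMs [5]. Restarting exponents blockwise is familiar from chunked implementations [3, 4]. Lower bounds on state size for recall tasks [6, 7, 8] apply to gated and ungated models alike. They cannot give our results, because our targets have a state of fixed size. Opazo [9] proves feature-rank lower bounds for nonnegative kernels on very short sequences, and Tong et al. [10] study the need for decay in a retrieval model.

**Reversibility.** That forgetting has a cost goes back to Landauer [11], and Still et al. [12] tie it to the information a state holds about its latest input. Our telescoping of entropies is the argument Nayak [13] used for quantum automata. The closest result for sequence models is due to MacKay et al. [14], who argue that a reversible network that exactly repeats the previous token must store its whole input. They also reverse a gate $\lambda$ by storing $\log_2(1/\lambda)$ bits, following Maclaurin et al. [15]. We treat every stable SSM and every error level, with matching constants. To our knowledge this curve has not been determined before.

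**Rate–Distortion and Control.** Log-determinant thresholds appear in data-rate theorems [16]. Tanaka et al. [17] reduce Gaussian sequential rate–distortion to a convex program over error covariances, and our lower bound is in that spirit. Their rate measures communication and diverges at zero error, while ours stays finite for invertible transitions. Our upper bound uses the "lurking isometry" argument of Nevanlinna–Pick interpolation [18].

## 3 The Forgetting Framework

The target $F$ is the SSM
$$z_i=Az_{i-1}+Bx_i,\qquad y_i=Cz_i,\qquad z_0=0,$$
with $x_i\in\mathbb R^d$, $z_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. We assume that $A$ has spectral radius below one and that the realization is minimal (controllable and observable). The lag operators are $W(\tau)=CA^\tau B$, and the interaction rank $k$ is the dimension of their span. Put
$$P=\sum_{t\ge0}A^tBB^\top (A^t)^\top,\qquad R=\sum_{t\ge0}A^tP(A^t)^\top,\qquad c=\operatorname{tr}(CRC^\top)=\sum_{\tau\ge0}(\tau+1)\|W(\tau)\|_F^2 .$$
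Logarithms are natural, all maps are measurable, and $F$ is fixed as $n\to\infty$.

**Definition 3.1 (Error).** The tokens $x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ vectors. A model with outputs $\hat y_i$ has error
$$\mathcal E=\frac1n\sum_{i=1}^n\mathbb E\|y_i-\hat y_i\|^2 .$$

For a causal linear model $f$ with kernel $K_{ij}$ we have $\mathcal E=\frac1n\sum_{j\le i}\|W(i-j)-K_{ij}\|_F^2\le d\,\|F-f\|_\infty^2$. For such models our lower bounds therefore carry over to the uniform norm of [1].

### 3.1 Three Model Classes

**Definition 3.2 (Positional Linear Attention).** This is the class of [1], with a causal mask:
$$K_{ij}=\sum_{h=1}^H\langle\phi^{(h)}(i),\psi^{(h)}(j)\rangle V^{(h)}\quad(j\le i),\qquad \phi^{(h)}(i),\psi^{(h)}(j)\in\mathbb R^r .$$
Its *key rank* is the dimension of the span of the stacked keys $\psi(j)=(\psi^{(1)}(j),\dots,\psi^{(H)}(j))$. This is at most $Hr$, and at most $r$ if the heads share keys. The model has *gain at most $G$* if, after rescaling, $\|V^{(h)}\|_F\le1$, $\|\phi^{(h)}(i)\|\le1$ and $\|\psi^{(h)}(j)\|\le G$.

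**Definition 3.3 (Ungated Network).** Each layer holds fixed-point registers with wrap-around addition and a fixed initial value. At step $i$ it adds to them an arbitrary function of $i$, $x_i$ and the updated registers of the lower layers. The output is an arbitrary function of $i$, $x_i$ and all registers. We write $\mathcal S$ for the finite set of joint register contents.

This covers linear-attention Transformers of any depth whose running sums are held in fixed point. Normalizing denominators, tokenwise MLPs, residual connections and positional encodings are all allowed.

**Definition 3.4 (Gated Layer).** The state $s_i\in\mathbb R^N$ and the output satisfy
$$s_i=M_i(x_i)s_{i-1}+u_i(x_i),\qquad \hat y_i=Q_i(x_i)s_i+v_i(x_i),\qquad s_0=0,$$
where $\|M_i(x)\|_2\le1$ and $u_i(x_i)$ is square integrable. The layer has *gain at most $G$* if, after rescaling the state, $\mathbb E\|Q_i(x_i)\|_F^2\le1$ for all $i$ and $\mathbb E\|s_n\|^2\le nG^2$. Its *attenuation* is
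$$-\frac1n\,\mathbb E\log\Big|\det\frac{\partial s_n}{\partial s_0}\Big|=-\frac1n\sum_{i=1}^n\mathbb E\log|\det M_i(x_i)| .$$

This covers the recurrences of [3, 4, 5] with gates computed from the current token. Content-dependent linear attention is the case $M_i=I$.

### 3.2 The Forgetting Curve

**Definition 3.5.** For $\rho\ge0$, let $\mathcal P(\rho)$ be the set of matrices $\Pi$ that occur in a symmetric matrix $J$ satisfying
$$\begin{pmatrix}0&0\\0&A\Pi A^\top\end{pmatrix}\preceq J=\begin{pmatrix}\Sigma&\Gamma^\top\\ \Gamma&\Pi\end{pmatrix}\preceq\Omega:=\begin{pmatrix}I_d&B^\top\\B&P\end{pmatrix},\qquad \det\Sigma\ge e^{-2\rho}.\tag{1}$$
The *forgetting curve* of $F$ is
$$D(\rho)=\min_{\Pi\in\mathcal P(\rho)}\operatorname{tr}(CA\Pi A^\top C^\top).$$

The matrix $J$ will describe what a model's state leaves unknown about $(x_i,z_i)$. The following facts are proved in Appendix B.

**Proposition 3.6.**

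(a) For continuous $f$, the function $\rho\mapsto\min_{\mathcal P(\rho)}f$ is continuous and nonincreasing. Also $\mathcal P(0)=\{P\}$, so $D(0)=\sum_{\tau\ge1}\|W(\tau)\|_F^2$, the limiting error of ignoring all past tokens.

(b) $0\in\mathcal P(\rho)$ if and only if $|\det A|\ge e^{-\rho}$. If $\Pi\in\mathcal P(\rho)$ and $\operatorname{tr}(C\Pi C^\top)=0$, then $\Pi=0$. For invertible $A$, $D(\rho)=0$ if and only if $\rho\ge\log(1/|\det A|)$.

(c) With $\nu=\max_{|\zeta|=1}\|\sum_{\tau\ge1}W(\tau)\zeta^\tau\|_2$,
$$D(0)-d\nu^2(1-e^{-2\rho/d})\le D(\rho)\le e^{-2\rho/d}D(0).$$
For a pure delay $y_i=x_{i-\tau}$ with $\tau\ge1$, both bounds equal $de^{-2\rho/d}$.

(d) For $W(\tau)=\lambda^\tau I_d$ with $0<|\lambda|<1$,
$$D(\rho)=D(0)\left(\max\Big\{0,\ \frac{e^{-\rho/d}-|\lambda|}{1-|\lambda|e^{-\rho/d}}\Big\}\right)^2 .$$

## 4 Theoretical Analysis: The Cost of Forgetting

### 4.1 Information and Error

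Write $\operatorname{mmse}(w\mid s)$ for the covariance matrix of $w-\mathbb E[w\mid s]$. The first lemma applies to every recurrence, linear or not.

**Lemma 4.1 (Information Bound).** Let $s_0$ be independent of the tokens, let $s_i=T_i(s_{i-1},x_i)$, and suppose that the mutual informations satisfy $\sum_{i=1}^nI(x_i;s_i)\le n\rho$. Put $\Pi_i=\operatorname{mmse}(z_i\mid s_i)$. Then some $\Pi\in\mathcal P(\rho)$ satisfies
$$\frac1n\sum_{i=1}^{n}\Pi_i\succeq\Pi-\frac Rn\qquad\text{and}\qquad\frac1n\sum_{i=0}^{n-1}\Pi_i\succeq\Pi-\frac Rn .\tag{2}$$
Consequently, if each $\hat y_i$ is a function of $(s_{i-1},x_i)$, then $\mathcal E\ge D(\rho)-c/n$.

*Proof.* **Step 1: Make the target stationary.** Take $\tilde z_0\sim\mathcal N(0,P)$ independent of everything else, and set $\tilde z_i=z_i+A^i\tilde z_0$. Then $(x_i,\tilde z_i)$ has covariance $\Omega$, and
$$\tilde\Pi_i:=\operatorname{mmse}(\tilde z_i\mid s_i)=\Pi_i+A^iP(A^i)^\top .\tag{3}$$
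Let $J_i=\operatorname{mmse}((x_i,\tilde z_i)\mid s_i)$, with diagonal blocks $\Sigma_i$ and $\tilde\Pi_i$. Let $J=\frac1n\sum_{i=1}^nJ_i$, with diagonal blocks $\Sigma$ and $\Pi$. We check (1). Since each $J_i\preceq\Omega$, we have $J\preceq\Omega$.

**Step 2: The left inequality.** The state $s_i$ is a function of $(s_{i-1},x_i)$, and $x_i$ is independent of $(s_{i-1},\tilde z_{i-1})$. Hence
$$J_i\succeq\operatorname{mmse}((x_i,\tilde z_i)\mid s_{i-1},x_i)=\operatorname{diag}(0,A\tilde\Pi_{i-1}A^\top).$$
Because $\tilde\Pi_0=P\succeq\tilde\Pi_n$, we also have
$$\frac1n\sum_{i=0}^{n-1}\tilde\Pi_i\succeq\Pi.\tag{4}$$
Averaging gives $J\succeq\operatorname{diag}(0,A\Pi A^\top)$.

**Step 3: The determinant.** Gaussians maximize the differential entropy $\mathsf h$ for a given covariance, so
$$\mathsf h(x_i\mid s_i)\le\mathsf h(x_i-\mathbb E[x_i\mid s_i])\le\tfrac12\log\det(2\pi e\Sigma_i).$$
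Thus $I(x_i;s_i)\ge-\frac12\log\det\Sigma_i$. Concavity of $\log\det$ gives $\log\det\Sigma\ge-2\rho$, so $\Pi\in\mathcal P(\rho)$.

**Step 4: The error.** Equations (3) and (4) give (2). Any function of $(s_{i-1},x_i)$ estimates $y_i=CAz_{i-1}+CBx_i$ with mean-square error at least $\operatorname{tr}(CA\Pi_{i-1}A^\top C^\top)$. Average over $i$, and use (2) and $ARA^\top\preceq R$. ∎

Conversely, every point of $\mathcal P(\rho)$ is achieved by a linear system that contracts volume at rate at most $\rho$.

**Lemma 4.2 (Optimal Student).** Let $\Pi\in\mathcal P(\rho)$ and $q=m+d$. There are $\hat A\in\mathbb R^{q\times q}$, $\hat B\in\mathbb R^{q\times d}$ and $L\in\mathbb R^{m\times q}$ with
$$\|[\hat A,\hat B]\|_2\le1,\qquad|\det\hat A|\ge e^{-\rho},$$
such that the *student* $\hat z_i=\hat A\hat z_{i-1}+\hat Bx_i$, $\hat z_0=0$, satisfies $\operatorname{Cov}(z_i-L\hat z_i)\preceq\Pi$ for all $i$.

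*Proof.* **Step 1: An orthogonal matrix.** Take $J$ as in (1), and put $S=\Sigma^{1/2}$ and $Y=\Gamma S^{-1}$. The Schur complement of the left inequality reads $\Pi\succeq A\Pi A^\top+YY^\top$. Iterating it gives
$$\Pi':=\sum_{t\ge0}A^tYY^\top(A^t)^\top\preceq\Pi .$$
Let $J'$ be $J$ with $\Pi$ replaced by $\Pi'$. Then $J'\preceq\Omega$, so $\Omega-J'=ZZ^\top$ for some $Z\in\mathbb R^{q\times q}$. Set
$$\mathcal A=\begin{pmatrix}0&0\\0&A\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}I\\B\end{pmatrix},\qquad\mathcal Y=\begin{pmatrix}S\\Y\end{pmatrix}.$$
We have $\Omega=\mathcal A\Omega\mathcal A^\top+\mathcal B\mathcal B^\top$ and $J'=\mathcal AJ'\mathcal A^\top+\mathcal Y\mathcal Y^\top$. Subtracting,
$$\mathcal AZZ^\top\mathcal A^\top+\mathcal B\mathcal B^\top=ZZ^\top+\mathcal Y\mathcal Y^\top .$$
The rows of $[\mathcal AZ,\mathcal B]$ and of $[Z,\mathcal Y]$ therefore have the same Gram matrix. Hence
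$$[\mathcal AZ,\mathcal B]=[Z,\mathcal Y]\,U\qquad\text{for an orthogonal matrix }U=\begin{pmatrix}\hat A&\hat B\\U_{21}&U_{22}\end{pmatrix}.\tag{5}$$
This defines $\hat A$ and $\hat B$ and gives the norm bound. Let $L$ be the last $m$ rows of $Z$.

**Step 2: The determinant.** The first $d$ rows of $[\mathcal AZ,\mathcal B]$ are $[0,I]$. Multiplying (5) on the right by $U^\top$ and reading these rows gives $U_{22}^\top=S$. Orthogonality gives
$$U\begin{pmatrix}\hat A^\top&0\\ \hat B^\top&I\end{pmatrix}=\begin{pmatrix}I&\hat B\\0&U_{22}\end{pmatrix},$$
so $|\det\hat A|=\det S\ge e^{-\rho}$.

**Step 3: The error.** Put $e_i=U_{21}\hat z_{i-1}+U_{22}x_i$. Since $U$ is orthogonal,
$$\|\hat z_i\|^2+\sum_{j\le i}\|e_j\|^2=\sum_{j\le i}\|x_j\|^2 .\tag{6}$$
So $(e_1,\dots,e_i)$ is the image of $(x_1,\dots,x_i)$ under a linear contraction, and its covariance is at most $I$. The last $m$ rows of (5) give $AL\hat z_{i-1}+Bx_i=L\hat z_i+Ye_i$. By induction,
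$$z_i-L\hat z_i=\sum_{j\le i}A^{i-j}Ye_j ,$$
whose covariance is at most $\Pi'\preceq\Pi$. ∎

The third lemma bounds the information that a layer can absorb.

**Lemma 4.3 (Entropy Balance).** Consider a gated layer with states $s_i$ and attenuation at most $\gamma<\infty$. Let $\tilde s_i$ follow the same recurrence from an independent $\tilde s_0\sim\mathcal N(0,\delta I_N)$, where $\delta>0$. Then
$$\sum_{i=1}^nI(x_i;\tilde s_i)\le n\gamma+\frac N2\log\Big(1+\frac{\mathbb E\|s_n\|^2}{N\delta}\Big).$$
Using $\tilde s_i$ in place of $s_i$ raises $\mathcal E$ by at most $\delta\max_i\mathbb E\|Q_i\|_F^2$.

*Proof.* Given the tokens, $\tilde s_i-s_i=M_i\cdots M_1\tilde s_0$ has mean zero and covariance at most $\delta I$. This proves the last claim and gives $\mathbb E\|\tilde s_n\|^2\le\mathbb E\|s_n\|^2+N\delta$.

Since $x_i$ is independent of $\tilde s_{i-1}$, a change of variables gives
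$$\mathsf h(\tilde s_i\mid x_i)=\mathsf h(\tilde s_{i-1})+\mathbb E\log|\det M_i| .$$
All these entropies are finite: they are bounded below by induction and above by second moments. The sum of $I(x_i;\tilde s_i)=\mathsf h(\tilde s_i)-\mathsf h(\tilde s_i\mid x_i)$ therefore telescopes to at most $n\gamma+\mathsf h(\tilde s_n)-\mathsf h(\tilde s_0)$. Finally, $\mathsf h(\tilde s_0)=\frac N2\log(2\pi e\delta)$ and $\mathsf h(\tilde s_n)\le\frac N2\log(2\pi e\,\mathbb E\|\tilde s_n\|^2/N)$. ∎

### 4.2 Heads, Features and Range

Positional features act in the same way on every channel. The relevant system is therefore the single-input SSM $F_\flat$ with impulse response $\operatorname{vec}W(\tau)\in\mathbb R^{pd}$. We take a minimal realization of it and mark its data with $\flat$. It has the same constant $c$.

Let $\mu$ be the minimal polynomial of $A$. By minimality, a polynomial $\pi$ annihilates $A$ exactly when $\sum_t\pi_tW(\tau+t)=0$ for all $\tau\ge0$, and the same holds for $A_\flat$. Since $A_\flat$ has the cyclic vector $B_\flat$, its characteristic polynomial is $\mu$. So $A_\flat$ is stable and $|\det A_\flat|=|\mu(0)|$. Define
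$$D_H(\rho)=\min_{\Pi\in\mathcal P_\flat(\rho)}\ \min_{\Theta}\ \Big\{\operatorname{tr}\big[(I-\Theta)C_\flat P_\flat C_\flat^\top\big]+\operatorname{tr}\big[\Theta C_\flat\Pi C_\flat^\top\big]\Big\},\tag{7}$$
where $\Theta$ ranges over orthogonal projectors of rank at most $H$.

**Theorem 4.4 (Feature–Range Law).** Let $\mathcal E_n(H,N,G)$ be the infimum of the error of positional linear attention with $H$ heads, key rank at most $N$ and gain at most $G$.

**(Necessity).** For every $\eta>0$,
$$\mathcal E_n(H,N,G)\ge D_H\!\left(\frac N{2n}\log\Big(1+\frac{nH^2G^2}{N\eta}\Big)\right)-\eta-\frac cn .\tag{8}$$

**(Sharpness).** If $H$ is fixed, $N,G\to\infty$ and $N\log G/n\to\rho<\infty$, then
$$\mathcal E_n(H,N,G)\to D_H(\rho).$$

**(Endpoints).** $D_H(0)=\sum_{\tau\ge0}\|W(\tau)\|_F^2$, the limiting error of the zero map. Moreover,
$$D_H(\rho)=0\iff H\ge k\ \text{ and }\ \rho\ge\log(1/|\mu(0)|).$$

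*Proof.* **Part I (Necessity).** Define
$$Q_i(w^{(1)},\dots,w^{(H)})=\sum_h\langle\phi^{(h)}(i),w^{(h)}\rangle\operatorname{vec}V^{(h)}.$$
Then $\operatorname{vec}K_{ij}=Q_i\psi(j)$ for $j\le i$, with $\|Q_i\|_F^2\le H$ and $\|\psi(j)\|^2\le HG^2$. Restricting $Q_i$ to the span of the keys, we may assume $\psi(j)\in\mathbb R^N$.

Feed scalar Gaussian tokens $\xi_i$ to the layer $s_i=s_{i-1}+\psi(i)\xi_i$ with output $Q_is_i$. Its error against $F_\flat$ is $\frac1n\sum_{j\le i}\|W(i-j)-K_{ij}\|_F^2=\mathcal E$. Its attenuation is zero, and $\mathbb E\|s_n\|^2\le nHG^2$. Apply Lemma 4.3 with $\delta=\eta/H$. The perturbed layer has error at most $\mathcal E+\eta$, and $\sum_iI(\xi_i;\tilde s_i)\le n\rho_0$, where $\rho_0$ is the argument of $D_H$ in (8).

Let $\Theta$ project onto the span of the vectors $\operatorname{vec}V^{(h)}$. The perturbed output at time $i$ lies in this span and is a function of $\tilde s_i$. With $z_i$ now the state of $F_\flat$, its mean-square error is at least
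$$\operatorname{tr}\big[(I-\Theta)C_\flat\operatorname{Cov}(z_i)C_\flat^\top\big]+\operatorname{tr}\big[\Theta C_\flat\operatorname{mmse}(z_i\mid\tilde s_i)C_\flat^\top\big].$$
Average over $i$, using $\frac1n\sum_i\operatorname{Cov}(z_i)\succeq P_\flat-R_\flat/n$ and (2). This gives $\mathcal E+\eta\ge D_H(\rho_0)-c/n$.

**Part II (Endpoints).** The value at zero follows from Proposition 3.6(a). Both terms of (7) are nonnegative. The first vanishes exactly when the range of $\Theta$ contains the range of $C_\flat$, which is the $k$-dimensional span of the vectors $\operatorname{vec}W(\tau)$. The second term then equals $\operatorname{tr}(C_\flat\Pi C_\flat^\top)$, and Proposition 3.6(b) applies.

**Part III (Sharpness).** The hypotheses give $N/n\to0$, so $\rho_0\to\rho$ for each fixed $\eta$. By (8) and continuity, $\liminf\mathcal E_n\ge D_H(\rho)$. If $\rho=0$, the zero map attains this value.

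Otherwise fix $0<\rho'<\rho$ and a minimizer $(\Pi,\Theta)$ of (7) at $\rho'$. Apply Lemma 4.2 to $F_\flat$. The kernel
$$\operatorname{vec}K_{ij}=\Theta C_\flat L\hat A^{i-j}\hat B$$
has error at most $D_H(\rho')$. For large $n$, Lemma A.1 writes $\hat A^{i-j}=\Phi_i\Psi_j$ for $j\le i$, with inner dimension $N$, $\|\Phi_i\|_2=O(1)$ and $\|\Psi_j\|_2=o(G)$. Let the vectors $\operatorname{vec}V^{(h)}$ be an orthonormal basis of the range of $\Theta$, and put
$$\phi^{(h)}(i)=\Phi_i^\top L^\top C_\flat^\top\operatorname{vec}V^{(h)},\qquad\psi^{(h)}(j)=\Psi_j\hat B .$$
These heads realize $K$ and share their keys. Their gain is at most $G$ for large $n$. Now let $\rho'\uparrow\rho$. ∎

*Remark 4.5 (How far the feature bound can be improved).* Fix $H$ and let $G\ge2$. By (8) and continuity, any fixed improvement over the zero map forces
$$Hr\log G=\Omega(n).$$
Features of fixed dimension must therefore be exponentially large, and features of polynomial size need $r=\Omega(n/\log n)$. For invertible $A$, Lemma A.1 applied to $A_\flat$ gives an exact representation with $k$ heads, $G=n$ and $r=O(n/\log n)$.

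For singular $A$, even unlimited gain does not give an exact representation of fixed dimension.

**Proposition 4.6 (Singular Transitions).** If $A$ is singular, every positional linear-attention model that represents $F$ exactly on $n$ tokens has $Hr\ge n-m+1$.

*Proof.* Write $\mu(\zeta)=\zeta\pi(\zeta)$. Then $\deg\pi\le m-1$, $A\pi(A)=0$ and $\pi(A)\ne0$. If $C\pi(A)B$ were zero, then $CA^a\pi(A)A^bB$ would vanish for all $a,b\ge0$, contradicting minimality. With $Q_i$ as above, for $j\le i\le n-m+1$ we have
$$\Big(\sum_t\pi_tQ_{i+t}\Big)\psi(j)=\operatorname{vec}\big(C\pi(A)A^{i-j}B\big).$$
This is zero for $j<i$ and nonzero for $j=i$. Hence $\psi(1),\dots,\psi(n-m+1)\in\mathbb R^{Hr}$ are linearly independent. ∎

### 4.3 Beyond One Layer: Depth and Nonlinearity

**Theorem 4.7 (Linear Memory Law).**

**(Necessity).** Every ungated network, of any depth, satisfies
$$\mathcal E\ge D\Big(\frac{\log|\mathcal S|}n\Big)-\frac cn\ \ge\ D(0)-\frac{2\nu^2\log|\mathcal S|+c}{n}.$$

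**(Sharpness).** For every $\rho\ge0$, some one-layer ungated network has
$$\log|\mathcal S|\le\rho n+O(\log n)\qquad\text{and}\qquad\mathcal E\le D(\rho)+O(1/n).$$

*Proof.* **Part I (Necessity).** Let $s_i$ be the joint register contents. From $(s_i,x_i)$ one can recompute every layer's increment and subtract it. So for each value of $x_i$, the update permutes $\mathcal S$. Shannon entropy therefore satisfies $\mathsf H(s_i\mid x_i)=\mathsf H(s_{i-1})$, and
$$\sum_{i=1}^nI(x_i;s_i)=\mathsf H(s_n)-\mathsf H(s_0)\le\log|\mathcal S| .$$
Apply Lemma 4.1 and then Proposition 3.6(c).

**Part II (Sharpness).** Take the student of Lemma 4.2 for a minimizer defining $D(\rho)$. The output
$$\hat y_i=CAL\hat z_{i-1}+CBx_i\tag{9}$$
has error at most $D(\rho)$. We compute it by additions.

Take a singular value decomposition $\hat A^n=O_1\Delta O_2$. The singular values satisfy $0<\Delta_\ell\le1$ and $\prod_\ell\Delta_\ell\ge e^{-\rho n}$. Consider the running sum
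$$a_i=\sum_{j\le i}O_2\hat A^{-j}\hat Bx_j=O_2\hat A^{-i}\hat z_i=\Delta^{-1}O_1^\top\hat A^{n-i}\hat z_i .$$
In this sum, replace every token of norm above $n$ by zero. By (6) and the Gaussian tail bound, this changes $\hat z_i$ by $O(1/n)$ in $L^2$. It also ensures $\|\hat z_i\|\le n^2$, so coordinate $\ell$ of $a_i$ is at most $n^2/\Delta_\ell$ in absolute value.

Next round each increment to the grid $n^{-2}\mathbb Z^q$. The accumulated rounding error is at most $1/n$ per coordinate. A register with at most $5n^4/\Delta_\ell$ values then holds coordinate $\ell$ without overflow, so $|\mathcal S|\le(5n^4)^qe^{\rho n}$.

The readout subtracts the current increment, applies the contraction $\hat A^{i-1}O_2^\top$, and evaluates (9). It recovers $\hat z_{i-1}$ to within $O(1/n)$ in $L^2$. ∎

In particular, an ungated network with $o(n)$ bits of state does asymptotically no better than a model that sees only the current token.

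## 5 Optimization Properties: Memory Against Gradient Decay

Ghodsi [1] observes that a contractive SSM attenuates gradients. This leaves open whether another recurrent layer could compute nearly the same map with less contraction of its state. The next theorem gives the exact price.

**Theorem 5.1 (Attenuation Law).** Let $\mathcal E_n^{\rm gate}(\gamma,N,G)$ be the infimum of the error of gated layers with attenuation at most $\gamma<\infty$, state dimension $N$ and gain at most $G$.

**(Necessity).** For every $\eta>0$,
$$\mathcal E_n^{\rm gate}(\gamma,N,G)\ge D\!\left(\gamma+\frac N{2n}\log\Big(1+\frac{nG^2}{N\eta}\Big)\right)-\eta-\frac cn .$$

**(Sharpness).** If $\gamma$ is fixed, $N,G\to\infty$ and $N\log G/n\to\sigma<\infty$, then
$$\mathcal E_n^{\rm gate}(\gamma,N,G)\to D(\gamma+\sigma).$$

*Proof.* **Part I (Necessity).** Apply Lemma 4.3 with $\delta=\eta$, and then apply Lemma 4.1 to the perturbed layer.

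**Part II (Sharpness).** The lower limit follows from Part I, as in Theorem 4.4. If $\gamma+\sigma=0$, the output $CBx_i$ attains it. Otherwise fix $0<\rho'<\gamma+\sigma$ and take the student for $D(\rho')$. Since $\hat z_{i-1}=\hat A^{-1}(\hat z_i-\hat Bx_i)$, the output (9) is a fixed linear function of $(\hat z_i,x_i)$. If $\rho'\le\gamma$, the student padded with idle coordinates is an admissible layer for large $n$.

If $\rho'>\gamma$, let $t=\lfloor n\gamma/\rho'\rfloor$. Run the student on $q$ coordinates for $t$ steps and then freeze them. All other gates equal the identity, so the attenuation is at most $t\rho'/n\le\gamma$. Since
$$\frac{(N-q)\log G}{n-t}\to\frac{\sigma\rho'}{\rho'-\gamma}>\rho',$$
Lemma A.1 applies to the last $n-t$ positions with $N-q$ coordinates. For $i>t$ it gives
$$\hat z_i=\hat A^{i-t}\hat z_t+\Phi_i\sum_{t<j\le i}\Psi_j\hat Bx_j .$$
Store the sum in the remaining coordinates. Then $\|Q_i\|_F=O(1)$ and $\mathbb E\|s_n\|^2\le q+o(nG^2)$, so the gain is at most $G$ for large $n$. The error is at most $D(\rho')$. Let $\rho'\uparrow\gamma+\sigma$. ∎

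*Remark 5.2 (What must decay).* Let $A$ be invertible. If a sequence of layers with $G\ge2$ and $N\log G=o(n)$ has vanishing error, its attenuation is at least $\log(1/|\det A|)-o(1)$, the attenuation of the target itself. Selective gates do not lower this threshold. The statement concerns the product of all singular values of $\partial s_n/\partial s_0$, so individual directions may still carry gradients well.

## 6 Numerical Illustration

Table 1 evaluates Theorem 4.7 using the closed forms of Proposition 3.6. No training is involved.

| Target | $\mathcal E=0.25\,D(0)$ | $\mathcal E=0.01\,D(0)$ | $\mathcal E\to0$ |
|---|---|---|---|
| $W(\tau)=0.99^\tau I$ | 0.0048 | 0.0119 | 0.0145 |
| $W(\tau)=0.9^\tau I$ | 0.051 | 0.124 | 0.152 |
| $W(\tau)=0.5^\tau I$ | 0.322 | 0.807 | 1 |
| Pure delay | 1 | 3.32 | $\infty$ |

*Table 1: Bits of state per token and per channel that are asymptotically necessary and sufficient for an ungated network.*

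For example, take $d=1024$, $n=10^5$ and $\lambda=0.9$. An error of $0.01\,D(0)$ requires more than $1.2\times10^7$ bits of state at any depth. The target SSM keeps 1024 numbers.

## 7 Discussion: What Decay Contributes

Ghodsi [1] attributes the value of SSM layers in hybrid architectures to their high interaction rank. Our results identify a second contribution, present already at interaction rank one: these layers erase information. Decay masks, sliding windows, short convolutions and floating-point rounding also erase, and so fall outside Theorem 4.7. Softmax attention keeps a cache that already grows linearly with $n$.

The laws have three limitations. The exact constants are for stable targets and independent Gaussian tokens. Theorem 4.4 is exact in the key rank, so for unshared keys it determines the per-head dimension only up to a factor $H$. Theorem 5.1 concerns a single gated layer.

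## 8 Conclusion

The head count $H\ge k$ is one of two conditions for positional linear attention to reproduce a stable SSM. The other is that key rank times logarithmic range must reach $n\log(1/|\mu(0)|)$ to leading order. Below either threshold, (7) gives the exact limiting error. The same convex constraints determine the memory of deep ungated networks and the gradient attenuation of gated layers.

## Appendix A: Blockwise Features of Bounded Range

**Lemma A.1.** Let $\hat A\in\mathbb R^{q\times q}$ be invertible with bounded powers. Suppose that $N,G\to\infty$ and $\liminf N\log G/n>\beta:=\log(1/|\det\hat A|)$. For large $n$ there are $\Phi_i\in\mathbb R^{q\times N}$ and $\Psi_j\in\mathbb R^{N\times q}$ with
$$\Phi_i\Psi_j=\hat A^{i-j}\quad(1\le j\le i\le n),\qquad\max_i\|\Phi_i\|_2=O(1),\qquad\max_j\|\Psi_j\|_2=o(G).$$

*Proof.* Choose $0<\theta<1$ with $\beta<\theta^2\liminf N\log G/n$. After a fixed real change of basis, $\hat A$ is block diagonal, and its block $\hat A_\ell$ has size $q_\ell$ and all eigenvalues of modulus $e^{-\beta_\ell}$. Here $\beta_\ell\ge0$ and $\sum_\ell q_\ell\beta_\ell=\beta$. We treat the blocks separately.

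If $\beta_\ell=0$, boundedness of the powers makes $\hat A_\ell$ diagonalizable over $\mathbb C$. Its negative powers are then bounded too, and we take $\Phi_i=\hat A_\ell^{\,i}$ and $\Psi_j=\hat A_\ell^{-j}$.

If $\beta_\ell>0$, cut the positions into intervals of length $\lfloor\theta\log G/\beta_\ell\rfloor$, the last possibly shorter. Give each interval $q_\ell$ coordinates. For the interval starting at $t$:

- the component of $\Psi_j$ is $\hat A_\ell^{\,t-j}$ if $j$ lies in the interval, and zero otherwise;
- the component of $\Phi_i$ is $\hat A_\ell^{\,i-t}$ if $i\ge t$, and zero otherwise.

Then $\Phi_i\Psi_j=\hat A_\ell^{\,i-j}$ for $j\le i$. We have $\|\Phi_i\|_2\le\sum_{\tau\ge0}\|\hat A_\ell^\tau\|_2<\infty$, and Gelfand's formula gives $\|\Psi_j\|_2\le G^{\theta+o(1)}$. The total number of coordinates is at most
$$(1+o(1))\frac{n\beta}{\theta\log G}+q\le(\theta+o(1))N+q\le N .\qquad∎$$

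## Appendix B: Proof of Proposition 3.6

**(a)** The left inequality of (1) gives $\Pi\succeq A^t\Pi(A^t)^\top$ for all $t$. Hence $\Pi\succeq0$ and $0\preceq J\preceq\Omega$. The feasible sets are compact, increase with $\rho$ and contain $\Omega$. Compactness gives right-continuity of the minimum. If $J$ is feasible for $\rho$, then $(1-t)J+t\Omega$ is feasible for $(1-t)\rho$ when $0\le t\le1$, by concavity of $\log\det$. This gives left-continuity.

At $\rho=0$, the conditions $0\preceq\Sigma\preceq I$ and $\det\Sigma\ge1$ force $\Sigma=I$. Then $J\preceq\Omega$ forces $\Gamma=B$. The left inequality becomes $\Pi\succeq A\Pi A^\top+BB^\top$, so $\Pi\succeq P$ and hence $\Pi=P$.

**(b)** If $\Pi=0$, then $\Gamma=0$. Since $P\succ0$ by controllability, the matrix inequalities reduce to $0\preceq\Sigma\preceq I-B^\top P^{-1}B$. The first claim follows from
$$\det(I-B^\top P^{-1}B)=\frac{\det(P-BB^\top)}{\det P}=\frac{\det(APA^\top)}{\det P}=(\det A)^2 .$$
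If $\operatorname{tr}(C\Pi C^\top)=0$, then $\Pi\succeq A^t\Pi(A^t)^\top$ gives $CA^t\Pi=0$ for all $t$. So $\Pi=0$ by observability. The same argument applied to $A\Pi A^\top$ proves the last claim.

**(c)** The matrix $J=e^{-2\rho/d}\Omega$ is feasible, which gives the upper bound.

For the lower bound we use the bounded real lemma [19]. It states that if a stable linear system with state $w$, next state $w^+$, input $x$ and output $o$ has $H_\infty$ norm below $\nu'$, then some $X\succeq0$ satisfies
$$\|o\|^2+(w^+)^\top Xw^+\le w^\top Xw+\nu'^2\|x\|^2\qquad\text{for all }w,x.$$
The system $w^+=A(w+Bx)$, $o=CA(w+Bx)$ has norm $\nu$. Taking $\nu'>\nu$ and $z=w+Bx$, we obtain
$$\|CAz\|^2+z^\top A^\top XAz\le(z-Bx)^\top X(z-Bx)+\nu'^2\|x\|^2 .$$
Let $J$ be feasible, and take expectations with $(x,z)$ centered of covariance $\Omega-J$. By the left inequality of (1),
$$\operatorname{Cov}(z-Bx)=APA^\top-[-B,I]\,J\,[-B,I]^\top\preceq A(P-\Pi)A^\top=\operatorname{Cov}(Az).$$
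The terms containing $X$ can therefore be dropped, leaving
$$D(0)-\operatorname{tr}(CA\Pi A^\top C^\top)\le\nu'^2\operatorname{tr}(I-\Sigma).$$
By the AM–GM inequality, $\operatorname{tr}\Sigma\ge de^{-2\rho/d}$. Let $\nu'\downarrow\nu$. A pure delay has $\nu=1$ and $D(0)=d$.

**(d)** Take $A=\lambda I$ and $B=\sqrt{1-\lambda^2}\,I$, so that $P=I$. Average $J$ over conjugation by $\operatorname{diag}(O,O)$ with $O$ orthogonal. This preserves feasibility and the objective, and makes each block scalar. Write $\Sigma=a^2I$ with $e^{-\rho/d}\le a\le1$, and $\Gamma=atB$.

The left inequality says $\Pi\succeq t^2I$. Lowering $\Pi$ only helps the right inequality, so we take $\Pi=t^2I$, and the objective is $t^2D(0)$. The right inequality says $|t|\le1$ and $(1-a^2)(1-t^2)\ge(1-\lambda^2)(1-at)^2$. The latter is equivalent to
$$|a-t|\le|\lambda|(1-at).$$
The least admissible $|t|$ is $\max\{0,(a-|\lambda|)/(1-a|\lambda|)\}$. This is nondecreasing in $a$, so $a=e^{-\rho/d}$ is optimal. ∎
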